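# Oracle complexity of underdetermined metrically regular equations with condition number close to one

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the cost of solving $F(x)=0$ when $F:\mathbb R^n\to\mathbb R^m$ is Lipschitz continuous and globally metrically regular, and the product of the two constants is at most $1+\varepsilon$. An algorithm may inspect $F$ locally at $N$ points within distance $2^N$ of its starting point, and must reduce the residual from $1$ to $1/2$. For $m\le n/2$ and small $\varepsilon$, we prove that the least sufficient $N$ is, up to factors polynomial in $n$,**

$$\exp\big(n\,e^{-\Theta(1/\sqrt\varepsilon)}\big)\ \textbf{ with randomization,}\qquad \exp\big(\Theta(\varepsilon n)\big)\ \textbf{ without it.}$$

**The cost is therefore exponential in $n$ for every fixed $\varepsilon>0$, even for one $C^\infty$ equation with $1\le\|\nabla F\|\le1+\varepsilon$, when no bound is imposed on higher derivatives. For randomized algorithms, it ceases to be polynomial at $\varepsilon$ of order $1/\log^2n$. The randomized lower bound also applies to a single approximate step of the proximal point algorithm.**

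## I. Introduction

Our subject is the amount of work needed to solve an inclusion

$$0\in T(x),\qquad T(x)=F(x)-K, \tag{I.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is Lipschitz continuous and metrically regular, and $K\subset\mathbb R^m$ is nonempty, closed and convex. The choice $K=\{0\}$ gives a system of equations.

The proximal point algorithm was developed for maximal monotone mappings [16]. Aragón Artacho, Dontchev and Geoffroy [1] replaced monotonicity by metric regularity. Matsushita and Xu [13] then treated the relaxed iteration

$$x_{k+1}=\alpha_kx_k+(1-\alpha_k)y_k,\qquad 0\in g_k(y_k)-g_k(x_k)+T(y_k), \tag{I.2}$$

with Lipschitz mappings $g_k$ and $0\le\alpha_k\le\bar\alpha<1$. They showed that, when the regularity modulus is small enough, a convergent sequence satisfying (I.2) exists from every starting point near a solution. The points $y_k$ come from a fixed point theorem, however, and finding one is a problem of the same kind as (I.1). This raises the question of how small the modulus must be for a solution to be found efficiently.

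Rescaling changes the modulus but not the problem. The relevant quantity is thus the *condition number*, the product of the Lipschitz and regularity constants, which is always at least one.

Without regularity, equations can require exponentially many evaluations [6]. The closest earlier result is that of Kornowski, Padmanabhan and Shamir [11], who built on [12]. They proved an exponential lower bound for randomized minimization of $1$-Lipschitz functions whose subgradients have norm at least $1/100$ outside the solution set. Their functions appear to have a sharp local minimum, and the way out is hidden in a narrow cone. No such trap exists when the condition number is close to one, because the residual is then almost affine on every small ball away from the solutions (Lemma 2.2). One might expect the problem to become easy.

We show that it does not, and we determine its cost. Let $Q_{\rm ran}$ and $Q_{\rm det}$ be the numbers of local queries that randomized and deterministic algorithms need to halve the residual of an equation with condition number at most $1+\varepsilon$. In our model, defined in Section II, regularity is global and an algorithm making $N$ queries stays in a ball of radius $2^N$. For $1\le m<n$ and $0<\varepsilon\le1$ we prove

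$$\tfrac18\exp\big((n-m)\,e^{-1450/\sqrt\varepsilon}\big)\le Q_{\rm ran}\le Cn^9\exp\big(362\,n\,2^{-1/(60\sqrt\varepsilon)}\big), \tag{I.3}$$

$$\tfrac12\exp\big(10^{-4}\varepsilon(n-m)\big)\le Q_{\rm det}\le 136\,n^2\exp(141\,\varepsilon n), \tag{I.4}$$

where $C$ is an absolute constant. The numerical constants have not been optimized. For $m\le n/2$, these bounds have the following consequences.

- Every fixed $\varepsilon>0$ gives complexity exponential in $n$.
- $Q_{\rm ran}$ is polynomial if $\varepsilon\le(60\log_2n)^{-2}$, and is at least $\exp(n^{1-o(1)})$ if $\varepsilon\log^2n\to\infty$.
- $Q_{\rm det}$ is polynomial if and only if $\varepsilon=O((\log n)/n)$.

The upper bounds hold for all $m\le n$ and all $K$, and use only values of the residual. The lower bounds say nothing about square systems. They also allow very large second derivatives, so they do not conflict with rates that depend on a Lipschitz constant of the Jacobian.

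Several ingredients come from earlier work. The slow rotation of near-isometries across scales goes back to John [8], and Kalton [10] found a logarithmic dependence on the dimension in their approximation by isometries. Gaussian smoothing is standard in derivative-free optimization [15]. Resisting oracles appear in [14], and random functions that disclose one hidden direction at a time are used in [4]. Deterministic lower bounds for the different task of finding Goldstein stationary points are given in [9], [5]. Our main construction is a chain of rotations that reuses two blocks of coordinates on exponentially many scales without increasing the condition number.

## II. Preliminaries

All norms are Euclidean, $B_r(x)$ is the closed ball with center $x$ and radius $r$, and $d(x,A)$ is the distance from $x$ to $A$. We normalize the regularity constant to one. For $0<\varepsilon\le1$, let $\mathcal F(n,m,\varepsilon)$ consist of the mappings $F:\mathbb R^n\to\mathbb R^m$ such that

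$$\|F(x)-F(x')\|\le(1+\varepsilon)\|x-x'\|,\qquad d(x,F^{-1}(y))\le\|F(x)-y\| \tag{II.1}$$

for all $x,x',y$. Such mappings are also called Lipschitz quotients [2]. The *residual* of (I.1) is the $(1+\varepsilon)$-Lipschitz function

$$\rho(x)=d(F(x),K).$$

By (II.1), every ball $B_{\rho(x)}(x)$ contains a solution.

An *algorithm with budget $N$* successively chooses $N$ query points in $B_{2^N}(0)$. At each point it receives the germ of $F$, hence the value and all existing derivatives. Each choice depends measurably on the earlier answers and, in the randomized case, on a random seed. The algorithm *succeeds* if some query satisfies $\rho(x)\le1/2$.

Take $K=\{0\}$. We define $Q_{\rm ran}$ as the least budget of an algorithm that succeeds with probability at least $2/3$ for every $F\in\mathcal F(n,m,\varepsilon)$ with $\rho(0)\le1$. We define $Q_{\rm det}$ in the same way for deterministic algorithms.

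We use the following standard facts; see [3] for the first two.

**Lemma 2.1:**

(i) *If $X_i$ are independent and centered with $|X_i|\le c_i$, then $P(|\sum X_i|>s)\le2\exp(-s^2/(2\sum c_i^2))$.*

(ii) *If $Z$ is a standard Gaussian vector and $h$ is $L$-Lipschitz, then $\operatorname{Var}h(Z)\le L^2$.*

(iii) *The unit ball and the unit sphere of $\mathbb R^k$ have $s$-nets with at most $(1+2/s)^k$ points.*

The next two lemmas are the basis of the randomized algorithm. In both, $F\in\mathcal F(n,m,\varepsilon)$ and $a=\sqrt\varepsilon$.

**Lemma 2.2:** *If $0<s\le a\rho(x)$, there is $u\in\mathbb R^n$ with $\|u\|\ge1$ such that*

$$|\rho(x+h)-\rho(x)-\langle u,h\rangle|\le6as\quad\text{for all }\|h\|\le s.$$

*Proof:* Put $L=1+\varepsilon$ and $r=s/a\le\rho(x)$. Move $F(x)$ a distance $r$ away from, and toward, its projection onto $K$. Applying (II.1) to these two points gives vectors $p_\pm$ with

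$$1/L\le\|p_\pm\|\le1,\qquad \rho(x+rp_\pm)=\rho(x)\pm r.$$

For $\|p\|\le1$ and $\|h\|\le s$, we have

$$L\|h-rp\|\le L\,\frac{r^2+\|h-rp\|^2}{2r}\le r-L\langle p,h\rangle+2as,$$

because $\varepsilon r=as$ and $Ls^2/(2r)\le as$. Lipschitz continuity now yields

$$L\langle p_+,h\rangle-2as\le\rho(x+h)-\rho(x)\le-L\langle p_-,h\rangle+2as.$$

Comparing the two ends for all $\|h\|\le s$ gives $L\|p_++p_-\|\le4a$. Hence $u=Lp_+$ has the required properties. ■

**Lemma 2.3:** *Let $a\le1/180$, $R=a/8$ and $\delta=2^{-1/(60a)}$. If $\rho(x)>1/2$, there is a unit vector $\nu$ such that*

$$\rho(z-t\nu)\le\rho(z)-t/2\quad\text{for all }z\in B_{R/2}(x),\ \ \delta R\le t\le R/2.$$

*Proof:* Let $u_0$ be given by Lemma 2.2 for $B_R(x)$, and set $\nu=u_0/\|u_0\|$. Fix $z\in B_{R/2}(x)$. Since $\rho(z)\ge1/4$, the same lemma gives a vector $u_j$ for $B_{2^{-j}R}(z)$ for each $j\ge1$.

Each of these balls lies in the preceding one and has half its radius. For $\|h\|=s=2^{-j}R$, compare the approximations of $\rho(z+h)-\rho(z-h)$ given by $u_j$ and $u_{j-1}$. This gives

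$$2|\langle u_j-u_{j-1},h\rangle|\le12as+24as.$$

Thus $\|u_j-u_{j-1}\|\le18a$, and $\langle u_j,\nu\rangle\ge1-18aj$.

Given $t$, choose $j\ge1$ with $2^{-j-1}R<t\le2^{-j}R$. Then $j\le1/(60a)$, so

$$\rho(z-t\nu)-\rho(z)\le-t(1-18aj)+12at\le-t(1-30aj)\le-t/2.\qquad ■$$

Both lower bounds use the following function. Its gradient turns through a right angle over $O(1/a)$ dyadic scales, while its length changes by only $O(a^2)$.

**Lemma 2.4:** *Let $0<a\le1/5$ and $\eta=e^{-4/a}$. There is a $C^\infty$ function $\Phi:[0,1]\times\mathbb R^2\to\mathbb R$ such that*

(i) $\Phi(0,s,t)=s$;

(ii) $\Phi(1,s,t)=t$ *whenever* $s^2+t^2\le\eta^2$;

(iii) $\big|\|\nabla_{s,t}\Phi\|-1\big|\le15a^2$ *and* $|\partial_\lambda\Phi|\le3$ *at every point* $(\lambda,s,t)$.

*Proof:* Choose a smooth $\omega_0:\mathbb R\to[0,\pi/2]$ that equals $\pi/2$ on $(-\infty,-4]$, vanishes on $[0,\infty)$, and satisfies $|\omega_0'|,|\omega_0''|\le1$. Write $(s,t)=e^\tau(\cos\theta,\sin\theta)$ and put

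$$\omega(\tau)=\omega_0(a\tau),\qquad b=\lambda\omega'(\tau),\qquad q(\varphi)=\sqrt{\sin^2\varphi+a^2},\qquad \ell=\ln q.$$

Then $|b|\le a$, and $b'=\partial_\tau b$ satisfies $|b'|\le a^2$. Define $\varphi$ and $\Phi$ by

$$\theta=\varphi+\lambda\omega(\tau)+b\,\ell(\varphi),\qquad \Phi=e^\tau(\cos\varphi-b\sin\varphi).$$

Since $|b\ell'|\le a|\sin\varphi|/q^2\le1/2$, the map $\varphi\mapsto\theta$ is a diffeomorphism of the circle. Hence $\Phi$ is well defined and smooth for $(s,t)\ne0$, and (i) holds. For $e^\tau\le\eta$ we have

$$\Phi=s\cos(\lambda\pi/2)+t\sin(\lambda\pi/2).$$

This extends $\Phi$ smoothly to the origin and proves (ii).

Let $A=e^{-\tau}\partial_\theta\Phi$ and $B=e^{-\tau}\partial_\tau\Phi$ be the angular and radial components of the gradient. Differentiation gives

$$A=-\frac{\sin\varphi+b\cos\varphi}{1+b\ell'}=-\sin\varphi-E,\qquad E=\frac{ba^2\cos\varphi}{q^2(1+b\ell')},$$

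$$B=\cos\varphi-(b+b')\sin\varphi-A(b+b'\ell)=\cos\varphi+bE-b'(\sin\varphi+A\ell).$$

Here $|E|\le2a$ and $|E\sin\varphi|\le a^2$. Also $|A|\le|\sin\varphi|+2a\le\sqrt5\,q$, and $q|\ln q|\le1/e$ on the range of $q$. Thus $|A\ell|\le1$. It follows that

$$|A^2-\sin^2\varphi|\le6a^2,\qquad |B-\cos\varphi|\le4a^2.$$

Therefore $|A^2+B^2-1|\le14a^2+16a^4\le15a^2$, which gives the first part of (iii). Finally,

$$\partial_\lambda\Phi=-e^\tau(\omega'\sin\varphi+A\omega+\omega'A\ell).$$

This vanishes for $\tau\ge0$. For $\tau<0$ its absolute value is at most $2a+(1+2a)\pi/2\le3$. ■

## III. Convergence theorems

We begin by describing the randomized algorithm. Let $a=\sqrt\varepsilon$, and suppose for the moment that

$$\frac1n\le\delta:=2^{-1/(60a)}\le\frac18. \tag{III.1}$$

Set

$$R=\frac a8,\qquad \sigma=\frac{R}{8\sqrt n},\qquad \Delta=\frac{\delta R}8,\qquad p=\frac14e^{-181\delta n},$$

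$$S=\lceil4/\Delta\rceil,\qquad M=\lceil10S/p\rceil,\qquad J=640\,nSM.$$

With $Z$ a standard Gaussian vector, define the smoothed residual $G(x)=\mathbb E\,\rho(x+\sigma Z)$. Start from $x_0=0$ and perform the following steps for $k=0,\dots,S-1$.

1. Evaluate $\rho(x_k)$, and stop if it is at most $1/2$.
2. Draw $M$ independent trial points of the form $x_k+\sigma\sqrt\delta\,Z'$, with $Z'$ standard Gaussian.
3. Estimate $G$ at each trial point by the mean of $J$ independent samples.
4. Let $x_{k+1}$ be a trial point with the smallest estimate.

Our first main result is the upper bound in (I.3).

**Theorem 3.1:** *Let $0<\varepsilon\le1$. There is a randomized algorithm, using only values of $\rho$ and having budget at most*

$$Cn^9\exp\big(362\,n\,2^{-1/(60\sqrt\varepsilon)}\big),$$

*that succeeds with probability at least $2/3$ whenever $F\in\mathcal F(n,m,\varepsilon)$, $K$ is nonempty, closed and convex, and $\rho(0)\le1$.*

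*Proof:* We first reduce to (III.1). The unit ball contains a solution, so querying a $1/4$-net of it succeeds with at most $9^n$ points. This covers the cases $n<8$ and $\delta>1/8$. If $n\ge8$ and $\delta<1/n$, increase $\varepsilon$ until $\delta=1/n$. This enlarges the class and changes the asserted bound by at most a constant factor.

Assume (III.1). Fix $x$ with $\rho(x)>1/2$, and take $\nu$ from Lemma 2.3. Markov's inequality gives $P(\sigma\|Z\|>R/2)\le1/16$. Since $\rho$ is $2$-Lipschitz,

$$G(x-t\nu)-G(x)\le-\frac{15}{16}\cdot\frac t2+\frac{2t}{16}\le-\frac t3\qquad(\delta R\le t\le R/2). \tag{III.2}$$

We claim that a trial point $y=x+\sigma\sqrt\delta Z'$ satisfies

$$P\big(G(y)\le G(x)-\Delta\big)\ge p. \tag{III.3}$$

Put $b=\sqrt{\delta n}\ge1$, so that $\sigma\sqrt\delta=\Delta/b$. Write $Z'=-\tau\nu+W$, where $\tau$ and $W$ are independent standard Gaussians in $\mathbb R$ and $\nu^\perp$. Then

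$$P(18b\le\tau\le19b)\ge\tfrac13e^{-181b^2}.$$

Condition on such a value of $\tau$. The number $t=\tau\Delta/b$ lies in $[18\Delta,19\Delta]\subset[\delta R,R/2]$.

Let $Z_\perp$ be the projection of $Z$ onto $\nu^\perp$. The vector $Z+\sqrt\delta W$ has the same distribution as $Z+(\sqrt{1+\delta}-1)Z_\perp$. Hence, by (III.2),

$$\mathbb E_WG(y)\le G(x-t\nu)+2\sigma\cdot\frac\delta2\sqrt n\le G(x)-6\Delta+\Delta.$$

By Lemma 2.1(ii), the conditional standard deviation of $G(y)$ is at most $2\Delta/b\le2\Delta$. Chebyshev's inequality gives $G(y)\le G(x)-\Delta$ with conditional probability at least $3/4$. This proves (III.3).

The probability that some iteration produces no such trial point is at most

$$S(1-p)^M\le\frac S{pM}\le\frac1{10}.$$

Each estimate in step 3 has variance at most $4\sigma^2/J$. Its error exceeds $\Delta/4$ with probability at most $64/(J\delta^2n)\le64n/J$. Thus all estimates are accurate to $\Delta/4$, except with probability at most $1/10$.

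Outside these two events, every iteration that does not stop satisfies $G(x_{k+1})\le G(x_k)-\Delta/2$. Since $G\ge0$ and $G(0)<2$, the algorithm must stop within $S$ iterations.

The number of queries is at most $N=S(1+MJ)$. By (III.1), $S=O(n\log n)$, so $N\le Cn^9e^{362\delta n}$.

It remains to enforce the restriction on query points. Each is a sum of some of at most $2N$ Gaussian displacements, whose expected norms are at most $1/2$. By Markov's inequality, a query leaves $B_{2^N}(0)$ with probability at most $N2^{-N}\le1/10$. We abort in that case. The total probability of failure is at most $3/10$. ■

The assumptions are preserved by translating and rescaling the problem, and an unsuccessful run can be recognized and repeated. The residual can therefore be halved repeatedly, at an expected cost of at most $3N/2$ each time. A successful run moves the current point by at most $2^N$ times its residual. The resulting sequence thus converges R-linearly to a solution of (I.1), almost surely.

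Without randomization, we have the following bound.

**Theorem 3.2:** *Under the assumptions of Theorem 3.1, a deterministic algorithm succeeds using at most $136\,n^2e^{141\varepsilon n}$ values of $\rho$.*

*Proof:* If $\varepsilon>1/64$, use the net of at most $9^n$ points above. Otherwise put

$$q=\min\{n,\lfloor1/(64\varepsilon)\rfloor\},\qquad \gamma=\frac1{4\sqrt q}.$$

Divide the coordinates into $q$ blocks of size at most $\lceil n/q\rceil\le1+128\varepsilon n$. Let $V$ be the union of $1$-nets of the unit spheres of these blocks. We can arrange that $|V|\le3n\,e^{141\varepsilon n}$.

Suppose that $r=\rho(x)>0$. There is a solution $z$ with $r/2\le\|z-x\|\le r$. Some block of $z-x$ has norm at least $r/(2\sqrt q)$, so some $v\in V$ satisfies $\langle v,z-x\rangle\ge\gamma r$. Since $\gamma^2\ge4\varepsilon$,

$$\rho(x+\gamma rv)\le(1+\varepsilon)r\sqrt{1-\gamma^2}\le r\,e^{-1/(64q)}.$$

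Move to the best point of $x+\gamma rV$ and repeat. After $45q$ steps, each of length at most $1/4$, the residual is at most $1/2$. ■

## IV. Lower bound theorems

Throughout this section, $K=\{0\}$, $1\le m<n$ and $0<\varepsilon\le1$. Put

$$d=n-m+1,\qquad a=\sqrt\varepsilon/50,$$

and take $\Phi$ and $\eta$ from Lemma 2.4. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, vanishes on $[2,\infty)$, and satisfies $|\chi'|\le2$.

Call $f\in C^\infty(\mathbb R^d)$ *admissible* if $\big|\|\nabla f\|-1\big|\le700a^2$ everywhere. To such a function associate

$$F(x,x')=\Big(\frac34+\frac{f(x)}{1-700a^2},\ x'\Big),\qquad (x,x')\in\mathbb R^d\times\mathbb R^{m-1}. \tag{IV.1}$$

The gradient of the first component has norm in $[1,1+\varepsilon]$. Along its unit-speed gradient flow, which exists for all times, this component changes at rate at least one. Hence $F\in\mathcal F(n,m,\varepsilon)$.

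A query to $F$ can be answered by one query to $f$. Moreover, $|f(x)|\le1/8$ puts the first component in $(1/2,1)$. It therefore suffices to find an admissible $f$ with $|f|\le1/8$ at the origin and at all query points.

Our second main result is the lower bound in (I.3).

**Theorem 4.1:** *Let*

$$1\le N\le\tfrac18\exp\big((n-m)e^{-1450/\sqrt\varepsilon}\big).$$

*For every randomized algorithm with budget $N$, there is a $C^\infty$ mapping $F\in\mathcal F(n,m,\varepsilon)$ with $\|F(0)\|\le1$ on which the algorithm fails with probability at least $1/2$.*

*Proof:* We construct random functions $w_0,w_1,\dots$ on decreasing scales. At a fixed point, each is very likely to have a small value and a gradient of almost unit length. Where this happens, Lemma 2.4 replaces $w_{j-1}$ by $w_j$, thereby hiding $w_{j-1}$.

*Step 1: the construction.* Let $k=\lfloor d/2\rfloor$ and $D=3N$. Choose disjoint sets $I_0,I_1$ of $k$ coordinates, and write $I_j=I_{j\bmod2}$. For $j\ge0$, set

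$$R_j=2^N(a^2\eta)^j,\qquad r_j=a^4R_j.$$

Take uniform signs $\xi_i$ and uniform phases $U_{ji}\in[0,2\pi]$, all independent. Define

$$w_0(x)=\frac1{\sqrt k}\sum_{i\in I_0}\xi_ix_i,\qquad v_0=0,$$

and, for $1\le j\le D$,

$$w_j(x)=\frac{\sqrt2R_j}{k}\sum_{i\in I_j}\sin\Big(\frac{\sqrt k\,x_i}{R_j}+U_{ji}\Big),\qquad v_j(x)=\frac1k\sum_{i\in I_j}\cos\Big(\frac{2\sqrt k\,x_i}{R_j}+2U_{ji}\Big).$$

We call the pair $(w_j,v_j)$ *level $j$*. Different levels are independent, and

$$\|\nabla w_j\|^2=1+v_j\le2,\qquad \|\nabla v_j\|\le2/R_j,\qquad \langle\nabla w_{j-1},\nabla w_j\rangle=0. \tag{IV.2}$$

Choose an even smooth $\psi:\mathbb R\to[0,3]$ with $|\psi'|\le7$, equal to $0$ for $|t|\le1/2$ and to $3$ for $|t|\ge1$. Define switching functions by $h_1=\psi(v_1/a^2)$ and

$$h_{j+1}=\psi(h_j)+\psi\Big(\frac{2w_{j-1}}{\eta r_j}\Big)+\psi\Big(\frac{2w_j}{\eta r_j}\Big)+\psi\Big(\frac{v_{j+1}}{a^2}\Big)\qquad(1\le j<D). \tag{IV.3}$$

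Finally, put

$$P_j=r_j\,\Phi\Big(\chi(h_j),\frac{w_{j-1}}{r_j},\frac{w_j}{r_j}\Big),\qquad f=w_0+\sum_{j=1}^D(P_j-w_{j-1}). \tag{IV.4}$$

The function $f$ is smooth.

*Step 2: every realization of $f$ is admissible.* Let $\beta_j=r_j\sup\|\nabla h_j\|$. By (IV.2) and (IV.3), we have $\beta_1\le14a^2$ and

$$\beta_{j+1}\le7a^2\eta\,\beta_j+28\sqrt2\,a^2+14a^2\le\tfrac12\beta_j+54a^2.$$

Thus $\beta_j\le108a^2$ for every $j$.

Set $O_j=\{h_j<3\}$ and $S_j=\{h_j\le2\}\subset O_j$, with $S_{D+1}=\emptyset$. Outside $S_j$, Lemma 2.4(i) gives $P_j=w_{j-1}$. On $O_{j+1}$, each argument of $\psi$ in (IV.3) has absolute value less than one. In particular, $h_j<1$ there, so $O_{j+1}\subset S_j$. Lemma 2.4(ii) also gives $P_j=w_j$ there. The first terms of (IV.4) therefore telescope:

$$f=w_{j-1}+\sum_{i=j}^D(P_i-w_{i-1})\quad\text{on }O_j. \tag{IV.5}$$

Consequently, $f=P_j$ on $O_j\setminus S_{j+1}$, and $f=w_0$ on $\mathbb R^d\setminus S_1$. These open sets cover $\mathbb R^d$, and $\|\nabla w_0\|=1$. On $O_j$ we have $|v_{j-1}|,|v_j|<a^2$, and

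$$\nabla P_j=\Phi_s\nabla w_{j-1}+\Phi_t\nabla w_j+r_j\Phi_\lambda\,\chi'(h_j)\nabla h_j.$$

By (IV.2) and Lemma 2.4(iii), the sum of the first two terms has norm within $17a^2$ of one. The last term has norm at most $6\beta_j\le648a^2$. Hence $f$ is admissible, however large $D$ is.

*Step 3: typical points.* Call $x$ *typical for level $j$* if

$$|w_j(x)|\le\frac{\eta r_{j+1}}4=\frac{a^6\eta^2R_j}4,\qquad |v_j(x)|\le\frac{a^2}2.$$

For fixed $x\in B_{R_0}(0)$ and any $0\le j\le D$, Lemma 2.1(i) gives

$$P(x\text{ is not typical for level }j)\le p_0:=4\exp(-ka^{12}\eta^4/64). \tag{IV.6}$$

The restriction $\|x\|\le R_0$ is needed only for level $0$.

For $j\ge1$, let $f^{(j)}$ be the right-hand side of (IV.5), computed with $h_j$ replaced by zero and the later switching functions recomputed from (IV.3). This function depends only on levels $j-1,\dots,D$.

Suppose that $x$ is typical for levels $0,\dots,j$. Then $h_1(x)=\dots=h_j(x)=0$. Near $x$ we have $h_j<1/2$, so that $\chi(h_j)=1$ and $\psi(h_j)=0$. By (IV.5),

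$$f=f^{(j)}\quad\text{in a neighborhood of }x. \tag{IV.7}$$

Lemma 2.4 also gives $|P_i-w_{i-1}|\le3r_i$. Hence

$$|f(x)|\le\frac{r_j}4+3\sum_{i\ge j}r_i\le4r_j. \tag{IV.8}$$

*Step 4: each query reveals at most two new levels.* For $t=1,\dots,N$, put

$$j_t=D-2(t-1)\ge N+2.$$

Consider a modified run in which the $t$-th query $x_t\in\mathbb R^d$ is answered using $f^{(j_t)}$ in place of $f$. If the algorithm is undefined for a sequence of answers, let it query the origin.

The point $x_1$ depends only on the seed. For $t\ge2$, the point $x_t$ depends only on the seed and on levels of index at least $j_{t-1}-1=j_t+1$. Thus $x_t$ is independent of levels $0,\dots,j_t$.

Let $\mathcal E$ be the event that the origin is typical for all levels and that each $x_t$ is typical for levels $0,\dots,j_t$. By (IV.6),

$$P(\mathcal E^c)\le(N+1)(D+1)p_0\le32N^2\exp(-ka^{12}\eta^4/64).$$

Since $k\ge(n-m)/2$, $a\ge e^{-1/a}$ and $a\le1/50$, we have

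$$\frac{ka^{12}\eta^4}{128}\ge(n-m)e^{-29/a}=(n-m)e^{-1450/\sqrt\varepsilon}.$$

The assumption on $N$ therefore gives $P(\mathcal E)\ge1/2$.

On $\mathcal E$, (IV.7) and induction on $t$ show that the modified run coincides with the actual run. By (IV.8), $|f|\le4r_{N+2}\le1/8$ at the origin and at every query.

By Fubini's theorem, some realization of the signs and phases gives $\mathcal E$ probability at least $1/2$ over the seed. The corresponding mapping (IV.1) proves the theorem. ■

For deterministic algorithms the obstruction appears at much smaller $\varepsilon$.

**Theorem 4.2:** *Let $1\le N\le\frac12\exp(10^{-4}\varepsilon(n-m))$. Every deterministic algorithm with budget $N$ fails on some $C^\infty$ mapping $F\in\mathcal F(n,m,\varepsilon)$ with $\|F(0)\|\le1$.*

*Proof:* Let $e_1$ be the first coordinate vector. Answer each query $x_i\in\mathbb R^d$ as if $f(x)=\langle e_1,x-x_i\rangle$ near $x_i$. Add the origin to the resulting points and remove repetitions. We construct an admissible $f$ with these germs.

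Choose $u\perp e_1$ at random, with independent coordinates $\pm(d-1)^{-1/2}$. There are at most $N^2$ pairs of points, and $2N^2e^{-a^2(d-1)/2}<1$. By Lemma 2.1(i), some choice of $u$ satisfies

$$|\langle u,x_i-x_l\rangle|\le a\|x_i-x_l\|\quad\text{for all }i,l.$$

Let $\Pi$ be the orthogonal projection onto $u^\perp$. The assignment $\Pi x_i\mapsto\langle u,x_i\rangle$ is well defined and $2a$-Lipschitz. Extend it by constants to balls around the points $\Pi x_i$, small enough that it remains $3a$-Lipschitz. Then extend it to $u^\perp$ with the same Lipschitz constant and mollify on a smaller scale.

We obtain a smooth $3a$-Lipschitz function $h$ that equals $\langle u,x_i\rangle$ near each $\Pi x_i$. Thus

$$f_0(x)=\langle u,x\rangle-h(\Pi x)$$

satisfies $1\le\|\nabla f_0\|^2\le1+9a^2$ and equals $\langle u,x-x_i\rangle$ near $x_i$.

Choose $r>0$ so small that the balls $B_{3r/a^2}(x_i)$ are disjoint and lie in these neighborhoods. On each ball replace $f_0$ by

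$$r\,\Phi\Big(\chi\Big(\frac{a^2\|x-x_i\|}{r}\Big),\frac{\langle u,x-x_i\rangle}r,\frac{\langle e_1,x-x_i\rangle}r\Big).$$

By Lemma 2.4, this agrees with $f_0$ when $\|x-x_i\|\ge2r/a^2$ and equals $\langle e_1,x-x_i\rangle$ near $x_i$. Its gradient has norm within $15a^2+6a^2$ of one. The resulting $f$ is admissible, agrees with all answers, and vanishes at the origin and at every query. ■

We finally return to the iteration (I.2). Milyutin's theorem (see [7]) states that if a continuous $F$ is globally metrically regular with constant one and $g$ is $\lambda$-Lipschitz with $\lambda<1$, then $F+g$ is globally metrically regular with constant $1/(1-\lambda)$.

Thus, for $F\in\mathcal F(n,m,\varepsilon)$ and $\lambda\le\varepsilon\le1/4$, the mapping

$$y\mapsto\frac{g(y)-g(x_k)+F(y)}{1-\lambda}$$

belongs to $\mathcal F(n,m,4\varepsilon)$, and Theorem 3.1 computes approximate proximal steps. In the opposite direction, we have the following result.

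**Corollary 4.3:** *Let $N$ be as in Theorem 4.1, and let $g:\mathbb R^n\to\mathbb R^m$ have Lipschitz constant at most $1/8$. For every randomized algorithm with budget $N$, there is a $C^\infty$ mapping $F\in\mathcal F(n,m,\varepsilon)$ with the following properties. The proximal equation*

$$g(y)-g(0)+F(y)=0$$

*has a solution in $B_{8/7}(0)$. With probability at least $1/2$, however, no query $y\in B_2(0)$ satisfies $\|g(y)-g(0)+F(y)\|\le1/4$.*

*Proof:* Take $F$ from Theorem 4.1. Since $\|F(0)\|\le1$, Milyutin's theorem gives the solution. A query with the stated properties would satisfy $\|F(y)\|\le1/4+\|y\|/8\le1/2$, so the algorithm would succeed. ■
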